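# A NOTE ON THE DISTANCE BETWEEN THE MINIMAX PRINCIPLES OF LIU AND SION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu's minimax principle concerns two functions $f\le g$, with $f$ quasi-concave in $y$ and $g$ quasi-convex in $x$. We ask whether $g-f\le\varepsilon$ forces them to be near a single function having both properties. For continuous functions on a product of two compact convex sets of positive dimension in locally convex spaces, the answer depends only on the smaller dimension. If one set is a segment, there is such a function within $\varepsilon$ of $f$, and this bound is sharp. Otherwise there are, for every $\varepsilon>0$, pairs with values in $[0,1]$ for which no such function is nearer to $f$ than the constant $1/2$. Applications to Hyers–Ulam stability and to sets with convex sections are given.

**1.** This note determines when the two functions in Liu's minimax principle [7] can be replaced, with small error, by one function of the kind occurring in Sion's theorem [12].

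Let $X$ and $Y$ be convex sets. Call two real-valued functions $f\le g$ on $X\times Y$ a *Liu pair* if $y\to f(x,y)$ is quasi-concave for each $x$ and $x\to g(x,y)$ is quasi-convex for each $y$. The *gap* of the pair is $\|g-f\|$, where $\|\cdot\|$ is the supremum norm. Call $h$ a *Sion function* if $(h,h)$ is a Liu pair. No continuity is included in these terms.

THEOREM 1. *Let $X$ and $Y$ be compact convex subsets of real Hausdorff locally convex spaces, each having more than one point, and let $\varepsilon>0$.*

(a) *Suppose that $X$ or $Y$ is a segment. Then for every continuous Liu pair $(f,g)$ of gap at most $\varepsilon$ there is a Sion function $h$, lower semicontinuous in $x$ and upper semicontinuous in $y$, such that*
$$g-\varepsilon\le h\le f+\varepsilon .$$
*In particular $\|h-f\|\le\varepsilon$. There is a continuous Liu pair of gap $\varepsilon$ for which every Sion function satisfies $\|h-f\|\ge\varepsilon$.*

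(b) *Suppose that neither $X$ nor $Y$ is a segment. Then there is a continuous Liu pair $(f,g)$, with values in $[0,1]$ and gap at most $\varepsilon$, such that*
$$\|h-f\|\ge \tfrac12\qquad\text{for every Sion function } h .$$
*More precisely, given an integer $m>1/\varepsilon$, the pair can be chosen so that $\|f'-f\|\ge (1-m\varepsilon')/2$ for every $\varepsilon'\ge0$ and every Liu pair $(f',g')$ of gap at most $\varepsilon'$.*

Here a function is quasi-concave if its superlevel sets are convex, and quasi-convex if its sublevel sets are convex. It makes no difference whether strict or non-strict level sets are used.

For a continuous Liu pair on compact convex sets, the principle in [7] asserts that
$$\operatorname{Inf}_{x}\operatorname{Sup}_{y} f(x,y)\le \operatorname{Sup}_{y}\operatorname{Inf}_{x} g(x,y).$$
Hence, if the gap is at most $\varepsilon$, the two minimax values of $f$ differ by at most $\varepsilon$ on every product of compact convex subsets. One might expect the reason to be that $f$ is a small perturbation of a function to which Sion's theorem applies. Theorem 1 confirms this when one variable is one-dimensional, whatever the dimension of the other. It refutes it on the product of two squares, where comparison with a Sion function may give only the trivial bound $1$ in place of $\varepsilon$.

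Liu's proof rests on a version of an intersection theorem of Ky Fan [1]. Simons [10] examined whether inequalities of this kind are of fixed-point or of Hahn–Banach type. For later extensions see [3], [5], [8] and the survey [11]. On the side of approximation, Hyers and Ulam [4] proved that convexity is stable in every finite dimension, Nikodem [9] did the same for quasi-convexity, and Förg-Rob, Nikodem and Páles [2] treated functions on an interval which are nearly quasi-convex and nearly quasi-concave at once.

Convex-concave functions are stable too, by a standard envelope argument. If $f$ is concave in $y$, $g$ is convex in $x$ and $f\le g\le f+\varepsilon$, then the concave envelope of $g$ in $y$ is still convex in $x$, and it lies between $g$ and $f+\varepsilon$. All these results point toward stability, in contrast with (b). We know of no earlier treatment of the question for Sion functions.

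**2.** Part (a) will come from an interpolation theorem for sets with convex sections. For $S\subset X\times Y$ write $S(x)=\{y:(x,y)\in S\}$. Say that $S$ is of *type* I if every $S(x)$ is convex, and of *type* II if $\{x:(x,y)\notin S\}$ is convex for every $y$. The use of connectedness below is familiar from elementary proofs of Sion's theorem, such as [6].

THEOREM 2. *Let $X$ be an interval and $Y$ a convex subset of a real vector space. Let $S_1\subset S_2\subset S_3\subset S_4$ be subsets of $X\times Y$ such that*

(1) *$S_1$ and $S_3$ are of type* II, *and $S_2$ and $S_4$ are of type* I;

(2) *each $S_3(x)$ meets each closed segment of $Y$ in a closed set.*

*Put*
$$L(x)=\bigcap_{x'\le x}S_2(x'),\qquad R(x)=\bigcap_{x'\ge x}S_2(x'),\qquad K=\bigcap_{x'\in X}S_4(x'),$$
*and define $S$ by $S(x)=\operatorname{conv}(L(x)\cup R(x)\cup K)$. Then $S$ is of both types, and $S_1\subset S\subset S_4$.*

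**Proof.** If a set of type II contains $(x,y)$, then it contains $(x',y)$ either for all $x'\le x$ or for all $x'\ge x$. Applied to $S_1$, this gives $S_1(x)\subset L(x)\cup R(x)\subset S(x)$. The convex set $S_4(x)$ contains $L(x)$, $R(x)$ and $K$, so $S\subset S_4$. By definition $S$ is of type I.

Let $p\in L(x)$ and $q\in R(x)$. Then $[p,q]\subset S_2(x)\subset S_3(x)$. Since $S_3$ is of type II, the segment $[p,q]$ is covered by the two sets
$$\bigcap_{x'\le x}S_3(x')\quad\text{and}\quad\bigcap_{x'\ge x}S_3(x').$$
Their traces on the segment are closed and contain $p$ and $q$ respectively. They therefore have a common point $z\in[p,q]$, and $z\in K$.

Consequently, for each $z'\in K$,
$$\operatorname{conv}\{p,q,z'\}=\operatorname{conv}\{p,z,z'\}\cup\operatorname{conv}\{q,z,z'\}.$$
As $L(x)$, $R(x)$ and $K$ are convex, it follows that
$$S(x)=\operatorname{conv}(L(x)\cup K)\ \cup\ \operatorname{conv}(R(x)\cup K).$$
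This also holds, trivially, when $L(x)$ or $R(x)$ is empty. The first set on the right decreases with $x$ and the second increases. Thus $\{x:y\notin S(x)\}$ is an intersection of two intervals, and $S$ is of type II. q. e. d.

**3.** Both lower bounds in Theorem 1 are due to a finite configuration. Let $f:X\times Y\to[0,1]$. A *staircase of length $m$* for $f$ consists of points $x_k,p_k\in X$ and $y_k,q_k\in Y$ such that
$$\begin{aligned}
&f(x_0,y_0)=1, && f(x_m,y_{m-1})=0;\\
&x_k\in[p_k,x_{k+1}], && f(p_k,y_k)=0 &&(0\le k\le m-1);\\
&y_{k+1}\in[y_k,q_k], && f(x_{k+1},q_k)=1 &&(0\le k\le m-2).
\end{aligned}$$

LEMMA 1. *If $f$ has a staircase of length $m$, then $\|f'-f\|\ge(1-m\varepsilon')/2$ for every Liu pair $(f',g')$ of gap at most $\varepsilon'$.*

**Proof.** Let $c=\|f'-f\|$ and suppose that $2c+m\varepsilon'<1$. Assume that
$$f'(x_k,y_k)\ge 1-c-k\varepsilon'$$
for some $k\le m-1$, as is the case for $k=0$. Then
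$$g'(x_k,y_k)\ge 1-c-k\varepsilon'>c+\varepsilon'\ge g'(p_k,y_k).$$
Quasi-convexity forces $g'(x_{k+1},y_k)\ge g'(x_k,y_k)$, whence
$$f'(x_{k+1},y_k)\ge 1-c-(k+1)\varepsilon'.$$
If $k\le m-2$, then $f'(x_{k+1},q_k)\ge1-c$, and quasi-concavity gives $f'(x_{k+1},y_{k+1})\ge1-c-(k+1)\varepsilon'$. By induction we arrive at $c\ge f'(x_m,y_{m-1})\ge1-c-m\varepsilon'$, a contradiction. q. e. d.

LEMMA 2. *There is a continuous Liu pair on $\mathbb R\times\mathbb R$, with values in $[0,1]$ and gap $1/2$, such that $f$ has a staircase of length $2$.*

**Proof.** With columns indexed by $x=0,1,2,3$ and rows by $y=0,1,2$ from the top, prescribe
$$2f=\begin{pmatrix}0&2&1&1\\0&1&1&0\\1&1&2&0\end{pmatrix},\qquad
2g=\begin{pmatrix}1&2&2&2\\1&1&1&1\\2&2&2&1\end{pmatrix}.$$
The columns of $f$ and the rows of $g$ are monotone, and $0\le g-f\le1/2$. A staircase is given by $x_k=k+1$, $y_k=k$, $p_0=p_1=0$, $q_0=2$.

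For $r,r',\lambda\in[0,1]$ put
$$I_\lambda(r,r')=\min\{\max(r,2\lambda-1),\ \max(r',1-2\lambda)\},\qquad J_\lambda(r,r')=1-I_\lambda(1-r,1-r').$$
Both expressions pass continuously and monotonically from $r$ to $r'$ as $\lambda$ goes from $0$ to $1$. Both are nondecreasing in $r,r'$, and grow by at most $1/2$ when $r,r'$ grow by at most $1/2$. Applied to two functions, $I_\lambda$ preserves quasi-concavity and $J_\lambda$ preserves quasi-convexity.

First interpolate $f$ and $g$ between adjacent columns by $I_\lambda$. The three rows of $g$ remain monotone, and in each column of $f$ the middle entry is at least the smaller of the other two. Then interpolate between adjacent rows by $J_\lambda$. The result is a continuous Liu pair of gap $1/2$ on $[0,3]\times[0,2]$. Extend it by composing with the nearest-point maps of $\mathbb R$ onto these intervals. q. e. d.

**4.** In two dimensions staircases can be arbitrarily long while the gap is small.

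THEOREM 3. *Let $m$ be a positive integer and let $\varepsilon>1/m$. There is a continuous Liu pair on $\mathbb R^2\times\mathbb R^2$, with values in $[0,1]$ and gap at most $\varepsilon$, such that $f$ has a staircase of length $m$.*

We write $x=(s,t)$ and $y=(a,b)$. Our level surfaces will have the form $t=bU(s,a)$ with $t,b,U>0$. One side of such a surface is convex in $x$ if $U$ is convex in $s$, and the other side is convex in $y$ if $1/U$ is convex in $a$. We need both convexities to be nearly degenerate along a long zigzag in the $(s,a)$-plane. The next lemma arranges this. Subscripts $s$ and $a$ denote partial derivatives.

LEMMA 3. *Let $0<\rho\le1/8$ and $\Sigma=\{(s,a):-\rho\le s-a\le1+\rho\}$. There is a smooth function $\varphi$ on $\mathbb R^2$ such that*
$$\alpha=\varphi_{ss}+a^2\quad\text{and}\quad\beta=s^2-\varphi_{aa}$$
*are non-negative, $\alpha$ vanishes exactly at the points of $\Sigma$ with $a\in\mathbb Z$, and $\beta$ vanishes exactly at the points of $\Sigma$ with $s\in\mathbb Z$.*

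**Proof.** Choose smooth even functions $\chi$ and $j$ as follows. The function $\chi$ takes values in $[0,1]$, is supported in $[-1/4,1/4]$, and equals $1$ exactly on $[-\rho,\rho]$. The function $j$ is non-negative, is supported in $[-1/8,1/8]$, and has integral $2$. Define $\Gamma$ and $e$ by
$$\Gamma''=\chi,\quad \Gamma(0)=\Gamma'(0)=0;\qquad e''(r)=j(r-\tfrac12),\quad e(0)=e'(0)=0.$$
Then $\Gamma\ge0$. Also $e(r)=0$ for $r\le3/8$ and $e(r)=2r-1$ for $r\ge5/8$, while $e(r)\le r-3/8<r^2$ in between, by convexity. Thus $W(r)=r^2-e(r)$ is non-negative and vanishes only at $0$ and $1$. Moreover $W(r)=W(1-r)$, since the two sides have the same second derivative and agree for $r\le3/8$.

For $k\in\mathbb Z$ and $k\le s\le k+1$, put $\chi_0=\chi(s-k)$, $\chi_1=\chi(s-k-1)$, and
$$\alpha(s,a)=\chi_0W(k-a)+\chi_1W(a-k)+(1-\chi_0-\chi_1)(a-k)^2+j(s-k-\tfrac12)\,\Gamma(a-k).$$
For $|s-k|\le\rho$ the two adjacent formulas both give $W(k-a)=W(a-k+1)$, so $\alpha$ is smooth. All four terms are non-negative. For $k\le s\le k+1$ they vanish together precisely when $a=k$, or $a=k-1$ and $s\le k+\rho$, or $a=k+1$ and $s\ge k+1-\rho$. Hence $\alpha$ has the required zero set, and so does
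$$\beta(s,a)=\alpha(-a,-s).$$

Let $\gamma(s,a)=\sum_{k\in\mathbb Z}\chi(s-k)\,j(a-k+\tfrac12)$. Since $\chi$ and $j$ are even, $\gamma(-a,-s)=\sum_k j(s-k-\tfrac12)\chi(a-k)$. Differentiation now gives
$$\alpha_{aa}(s,a)=2-\gamma(s,a)+\gamma(-a,-s),$$
and therefore $\alpha_{aa}+\beta_{ss}=4$.

Solve $\varphi_{ss}=\alpha-a^2$, choosing the initial data $\varphi(0,a)$ and $\varphi_s(0,a)$ to have second derivatives $-\beta(0,a)$ and $-\beta_s(0,a)$. Then $E=\varphi_{aa}+\beta-s^2$ satisfies $E_{ss}=0$ and $E(0,a)=E_s(0,a)=0$. So $E=0$. q. e. d.

**Proof of Theorem 3.** *Choice of constants.* Fix $\theta>1/m$ and $0<\rho\le1/8$ with $\theta(1+3\rho)\le\varepsilon$, and take $\varphi,\alpha,\beta$ from Lemma 3. For $0\le\eta<\rho$ put $w_0=\rho+\eta$ and $w_1=1+\rho+\eta$. Define numbers $u_k,v_k$ by $u_0=1$ and
$$\rho w_1(v_k+\theta w_1)=(1+\rho)w_0(u_k+\theta w_0)+\rho(1+\rho)\eta,\tag{4.1}$$
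$$(1+\rho)w_0\,u_{k+1}=\rho w_1v_k+\eta+\rho(1+\rho)\eta.\tag{4.2}$$
For $\eta=0$ these equations read $v_k=u_k-\theta$ and $u_{k+1}=v_k$, so that $v_{m-1}=1-m\theta<0$. By continuity we may fix $\eta\in(0,\rho)$ with
$$v_{m-1}<0.\tag{4.3}$$

Choose a smooth function $\omega$ on $\mathbb R$ with $0<\omega\le1+3\rho$ and $\omega(r)=r+\rho+\eta$ for $-\rho\le r\le1+\rho$. Put $w(s,a)=\omega(s-a)$. On $\Sigma$ we have $w_{ss}=w_{aa}=0$ and $(w^2)_{aa}=2$. For $M>0$ and $0\le\tau\le1$ consider
$$A_\tau=M^2\alpha+2\eta-\tau w_{ss},\qquad B_\tau=M^2\beta+2\eta-2\theta+(\tau w+\theta w^2)_{aa}.$$
Then
$$A_\tau=2\eta\ \text{ where }\alpha=0,\qquad B_\tau=2\eta\ \text{ where }\beta=0.\tag{4.4}$$
Let $T=[-2,m+2]$. Since $\alpha,\beta\ge0$, compactness and (4.4) allow us to fix $M$ so large that $A_\tau>0$ and $B_\tau>0$ on $T\times T$ for all $\tau\in[0,1]$.

One parameter $\delta>0$ remains, and it will be taken sufficiently small. The constants in the $O$-terms below may depend on everything chosen so far, but not on $\delta$.

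*The pair.* Put
$$\Phi(s,a)=\delta Msa+\delta^2\bigl[M^2\varphi(s,a)+\theta a^2+\eta(s^2-a^2)\bigr],$$
and, for $t,b>0$,
$$G(x,y)=\frac{\Phi(s,a)+\log(b/t)}{\delta^2w(s,a)},\qquad F(x,y)=G(x,y)-\theta w(s,a).$$
Thus $0\le G-F\le\varepsilon$. For real $\tau$ let
$$U_\tau=\exp(\Phi-\delta^2\tau w),\qquad V_\tau=\exp\bigl(-\Phi+\delta^2(\tau w+\theta w^2)\bigr).$$
The definitions give
$$t/b=U_0\exp(-\delta^2wG),\qquad b/t=V_0\exp(\delta^2wF),\tag{4.5}$$
and hence
$$G<\tau\iff t>b\,U_\tau(s,a),\qquad F>\tau\iff b>t\,V_\tau(s,a).\tag{4.6}$$
Use $(\exp\Psi)''=(\Psi''+\Psi'^2)\exp\Psi$, together with $\Phi_s=\delta Ma+O(\delta^2)$ and $\Phi_a=\delta Ms+O(\delta^2)$. We obtain, uniformly for $(s,a,\tau)\in T\times T\times[0,1]$,
$$(U_\tau)_{ss}=\delta^2A_\tau+O(\delta^3),\qquad (V_\tau)_{aa}=\delta^2B_\tau+O(\delta^3).\tag{4.7}$$
For small $\delta$ both derivatives are positive. Let $Q=T\times[1/4,4]$. By (4.6), the sets
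$$\{x\in Q:G(x,y)<\tau\}\quad(y\in Q),\qquad \{y\in Q:F(x,y)>\tau\}\quad(x\in Q)\tag{4.8}$$
are then convex for $0\le\tau\le1$.

Let $Q_0=[-1,m+1]\times[1/2,2]$ and $d(z)=\min\{1,\,8\operatorname{dist}(z,Q_0)\}$. The function $d$ is continuous and quasi-convex, and it equals $1$ near the boundary of $Q$ and outside $Q$. On $Q\times Q$ define
$$f=\max\{d(x),\min\{1-d(y),F\}\},\qquad g=\max\{d(x),\min\{1-d(y),G\}\},$$
and elsewhere put $f=g=d(x)$. Both formulas give $d(x)$ whenever $d(x)=1$ or $d(y)=1$, so $f$ and $g$ are continuous. Clearly $0\le f\le g\le1$ and $g-f\le\varepsilon$.

The set $\{y:f(x,y)>\tau\}$ is the whole plane if $\tau<d(x)$. Otherwise it is empty, or is the intersection of $\{d<1-\tau\}$ with a set in (4.8). Similarly, $\{x:g(x,y)<\tau\}$ is empty, or the whole plane, or $\{d<\tau\}$, or the intersection of $\{d<\tau\}$ with a set in (4.8). Hence $(f,g)$ is a Liu pair. On $Q_0\times Q_0$ we have $f=\max\{0,\min\{1,F\}\}$.

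*The staircase.* Start with $y_0=(0,1)$ and $x_0=(0,1/V_1(0,0))$, so that $F(x_0,y_0)=1$. Given $x_k=(k,t_k)$ and $y_k=(k,b_k)$, define successively
$$p_k=\bigl(k-\rho,\ b_kU_0(k-\rho,k)\bigr),\qquad x_{k+1}=\frac{(1+\rho)x_k-p_k}{\rho}=(k+1,t_{k+1}),$$
$$q_k=\bigl(k+1+\rho,\ t_{k+1}V_1(k+1,k+1+\rho)\bigr),\qquad y_{k+1}=\frac{\rho y_k+q_k}{1+\rho}=(k+1,b_{k+1}),$$
stopping at $x_m$. By induction all second coordinates are $1+O(\delta)$, so all these points lie in $Q_0$ for small $\delta$. We have $x_k\in[p_k,x_{k+1}]$ and $y_{k+1}\in[y_k,q_k]$. By (4.5), $G(p_k,y_k)=0$ and $F(x_{k+1},q_k)=1$, so $f(p_k,y_k)=0$ and $f(x_{k+1},q_k)=1$.

It remains to show that $f(x_m,y_{m-1})=0$. We prove by induction that
$$F(x_k,y_k)=u_k+O(\delta),\qquad F(x_{k+1},y_k)=v_k+O(\delta)\qquad(0\le k\le m-1).\tag{4.9}$$
Assume the first relation for some $k$. Since $w(k,k)=w_0$, (4.5) gives
$$t_k/b_k=U_0(k,k)-\delta^2w_0(u_k+\theta w_0)+O(\delta^3).$$
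On the segment $a=k$, $k-\rho\le s\le k+1$, we have $\alpha=0$. So $(U_0)_{ss}=2\eta\delta^2+O(\delta^3)$ there, by (4.4) and (4.7), and Taylor's formula yields
$$\rho U_0(k+1,k)+U_0(k-\rho,k)-(1+\rho)U_0(k,k)=\rho(1+\rho)\eta\delta^2+O(\delta^3).$$
Insert these two relations in $\rho t_{k+1}/b_k=(1+\rho)t_k/b_k-U_0(k-\rho,k)$ and use (4.1). The result is
$$t_{k+1}/b_k=U_0(k+1,k)-\delta^2w_1(v_k+\theta w_1)+O(\delta^3).$$
Divide by $U_0(k+1,k)=1+O(\delta)$ and take logarithms. As $w(k+1,k)=w_1$, (4.5) shows that $G(x_{k+1},y_k)=v_k+\theta w_1+O(\delta)$. This is the second relation in (4.9).

Now let $k\le m-2$. From that relation, and from $w(k+1,k+1+\rho)=\eta$, we get
$$b_k/t_{k+1}=V_0(k+1,k)+\delta^2w_1v_k+O(\delta^3),$$
$$V_1(k+1,k+1+\rho)=V_0(k+1,k+1+\rho)+\delta^2\eta+O(\delta^3).$$
On the segment $s=k+1$, $k\le a\le k+1+\rho$, we have $\beta=0$. As before,
$$\rho V_0(k+1,k)+V_0(k+1,k+1+\rho)-(1+\rho)V_0(k+1,k+1)=\rho(1+\rho)\eta\delta^2+O(\delta^3).$$
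The definition of $y_{k+1}$ and (4.2) therefore give
$$b_{k+1}/t_{k+1}=V_0(k+1,k+1)+\delta^2w_0u_{k+1}+O(\delta^3).$$
By (4.5), $F(x_{k+1},y_{k+1})=u_{k+1}+O(\delta)$, which completes the induction.

By (4.3) and (4.9), $F(x_m,y_{m-1})<0$ for small $\delta$. Hence $f(x_m,y_{m-1})=0$. q. e. d.

**5.** We can now prove Theorem 1. Suppose first that $X$ is a segment, which we identify with a compact interval. Let $(f,g)$ be a continuous Liu pair of gap at most $\varepsilon$. For each real $\tau$, Theorem 2 applies to
$$\{g\ge\tau+\varepsilon\}\subset\{f\ge\tau\}\subset\{g\ge\tau\}\subset\{f\ge\tau-\varepsilon\}.$$
Denote the resulting sets by $L^\tau(x)$, $R^\tau(x)$, $K^\tau$ and $S^\tau$. They decrease as $\tau$ increases. Put
$$h(x,y)=\sup\{\tau:(x,y)\in S^\tau\}.$$
The inclusions in Theorem 2 give $g-\varepsilon\le h\le f+\varepsilon$. The set $\{h>\tau\}$ is the union of the $S^{\tau'}$ with $\tau'>\tau$, and $\{h<\tau\}$ is the union of the complements of the $S^{\tau'}$ with $\tau'<\tau$. Nested unions of convex sets are convex, so $h$ is a Sion function.

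Each $S^\tau(x)$ is compact, being the convex hull of at most three compact convex sets. Hence $\{y:h(x,y)\ge\tau\}=\bigcap_{\tau'<\tau}S^{\tau'}(x)$ is closed, and $h$ is upper semicontinuous in $y$.

Given $\kappa>0$, choose $r>0$ such that $|f(x,y)-f(x',y)|\le\kappa$ for all $y$ whenever $|x-x'|\le r$. For such $x,x'$ we have
$$L^\tau(x)\subset L^{\tau-\kappa}(x'),\qquad R^\tau(x)\subset R^{\tau-\kappa}(x'),\qquad K^\tau\subset K^{\tau-\kappa}.$$
It follows that $|h(x,y)-h(x',y)|\le\kappa$, so $h$ is continuous in $x$.

If $Y$ is the segment, apply this result to the Liu pair $(-g,-f)$ on $Y\times X$ and change the sign of the function obtained. This proves the existence statement in (a).

For the lower bounds, let $n=1$ in case (a) and $n=2$ in case (b). Take the pair on $\mathbb R^n\times\mathbb R^n$ supplied by Lemma 2 or Theorem 3 respectively, and an $n$-simplex $\Delta\subset\mathbb R^n$ containing all the points of its staircase. The set $X$ contains an $n$-simplex. By the Hahn–Banach theorem, an affine bijection of that simplex onto $\Delta$ extends to a continuous affine map $X\to\mathbb R^n$. The same holds for $Y$.

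Composing with these maps gives a continuous Liu pair on $X\times Y$, and the staircase lifts through the two bijections. Lemma 1 now proves (b); for Sion functions take $f'=g'=h$ and $\varepsilon'=0$. In case (a) it gives a pair of gap $1/2$ with $\|h-f\|\ge1/2$ for every Sion function $h$. Multiplying this pair by $2\varepsilon$ completes the proof of Theorem 1.

REMARKS. (1) Compactness and joint continuity were needed in (a) only for the semicontinuity of $h$. Let $X$ be any interval and $Y$ any convex set, and let $(f,g)$ be a Liu pair of gap at most $\varepsilon$ with $g$ upper semicontinuous in $y$ on segments. The same construction gives a Sion function between $g-\varepsilon$ and $f+\varepsilon$. For such $X$ this covers every pair of gap at most $\varepsilon$ satisfying the hypotheses of [7, Theorem 1].

(2) The last bound in (b) is also sharp. Given a pair with values in $[0,1]$ and gap at most $\varepsilon$, and given $\varepsilon'\le\varepsilon$, contract both functions toward $1/2$ by the factor $\varepsilon'/\varepsilon$. This produces a pair of gap at most $\varepsilon'$ with $\|f'-f\|\le(1-\varepsilon'/\varepsilon)/2$. As $\varepsilon$ decreases to $1/m$, this upper bound tends to the lower bound in (b).

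**6.** We close with two applications.

I. *Hyers–Ulam stability.* Call $\psi$ an *$\varepsilon$-Sion function* if
$$\psi(x,y)\le\max\{\psi(x',y),\psi(x'',y)\}+\varepsilon\quad\text{for } x\in[x',x''],$$
$$\psi(x,y)\ge\min\{\psi(x,y'),\psi(x,y'')\}-\varepsilon\quad\text{for } y\in[y',y''].$$
In finite dimensions each of these inequalities is stable by itself [9]. For continuous functions, the system of the two is stable exactly when one variable is one-dimensional.

THEOREM 4. *Let $X$ and $Y$ be compact convex sets of finite dimensions $l$ and $n$, where $1\le l\le n$, and let $\varepsilon>0$. If $l=1$, every continuous $\varepsilon$-Sion function is within $(1+\lceil\log_2(n+1)\rceil)\varepsilon$ of a Sion function. If $l\ge2$, there is a continuous $\varepsilon$-Sion function with values in $[0,1]$ whose distance from every Sion function is at least $1/2$.*

**Proof.** If $l\ge2$, take the function $f$ of Theorem 1(b). It is an $\varepsilon$-Sion function because $f\le g\le f+\varepsilon$.

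Let $l=1$ and $c=\lceil\log_2(n+1)\rceil$. Given $\psi$, put
$$g(x,y)=\max\Bigl\{\min_{x'\le x}\psi(x',y),\ \min_{x'\ge x}\psi(x',y)\Bigr\}+\varepsilon,$$
$$f(x,y)=\sup\bigl\{\tau:y\in\operatorname{conv}\{y':\psi(x,y')\ge\tau\}\bigr\}-c\varepsilon .$$
Then $g$ is continuous and quasi-convex in $x$, with $\psi\le g\le\psi+\varepsilon$, and $f$ is quasi-concave in $y$.

The estimate for $f$ is the usual one from the one-variable theory. By Carathéodory's theorem, a point of the convex hull is a convex combination of at most $2^c$ points, and such a combination is formed in $c$ rounds of two-point combinations. Each round loses at most $\varepsilon$, so $\psi-c\varepsilon\le f\le\psi$.

Thus $(f,g)$ is a Liu pair of gap at most $(c+1)\varepsilon$ with $f\le\psi\le g$. Remark (1) gives a Sion function $h$ with $|h-\psi|\le(c+1)\varepsilon$. q. e. d.

II. *Sets with convex sections.* By Theorem 2, when $X$ is an interval, four nested closed sets of types II, I, II, I enclose a set of both types. When both dimensions exceed one, no number of alternations suffices.

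THEOREM 5. *Let $X$ and $Y$ be as in Theorem* 1(b), *and let $N$ be a positive integer. There are closed sets $S_1\subset S_2\subset\cdots\subset S_{2N}$ in $X\times Y$, alternately of type* II *and type* I, *such that no set $S$ of both types satisfies $S_1\subset S\subset S_{2N}$.*

**Proof.** Let $\varepsilon=1/(N+1)$, and let $(f,g)$ be the pair constructed for Theorem 1(b), together with its staircase. For $1\le i\le N$ put
$$S_{2i-1}=\{g\ge1-(i-1)\varepsilon\},\qquad S_{2i}=\{f\ge1-i\varepsilon\}.$$
These sets are closed, nested, and of the stated types. Suppose that $S$ is of both types and lies between $S_1$ and $S_{2N}$. Its indicator $h$ is a Sion function which equals $1$ where $f=1$ and $0$ where $f=0$. The staircase for $f$ is therefore a staircase for $h$. Lemma 1, applied to $h$ and the pair $(h,h)$, gives $0\ge1/2$, which is absurd. q. e. d.
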